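# Adaptive Data Analysis with Bounded Memory: When Must the Data Grow?

Claude

*Autonomous unpublished manuscript*

## Abstract

A growing dataset can sustain an adaptive analysis that would exhaust a static one. Existing guarantees for growing data let the mechanism keep every point it receives. We determine how much data is needed when it can keep only $s$ bits. For $k$ adaptive statistical queries over a domain of size $M$, at fixed accuracy and up to polylogarithmic factors, the answer changes abruptly at $s=M^{1/3}$. Below this threshold, $\sqrt k+k/s$ points are necessary and sufficient, so the data must keep growing for as long as queries arrive. Above it, $\min\{\sqrt k,\sqrt{M/s}\}$ points are necessary and sufficient, and all of them can be collected at the start. The lower bounds are unconditional and allow unlimited computation. The upper bound uses a cascade of small synthetic datasets that are repeatedly discarded and relearned from one another. As an application, we show that privately answering many adaptive queries on $n\le M^{1/3}$ records takes $M/n^2$ bits of memory, again up to polylogarithmic factors.

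## 1 Introduction

An analyst who chooses each query after seeing earlier responses can overfit a dataset. Answering every query on fresh data prevents this, at a cost linear in the number of queries $k$. Differential privacy reduces the cost to about $\sqrt k$ points [2–4], which is optimal on very large domains [5, 6]. The dependence on accuracy has recently been settled as well, up to logarithmic factors [7].

Marchant and Rubinstein [1] extended the privacy-based guarantees to data that grows during the analysis. Their setting raises a basic question: how fast does the data *have* to grow? If the mechanism has unlimited resources, it hardly has to grow at all. On a domain of size $M$, private multiplicative weights answers $k$ queries from $\operatorname{polylog}(kM)$ points [3, 8]. However, it stores a weight for every element of the domain. The Gaussian mechanism studied in [1] stores every point received so far. A long-running system may be able to do neither.

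We therefore allow the mechanism $s$ bits of memory between queries. One strategy is to fill the memory with points, answer about $s^2$ queries, and replace the points. This consumes about $1/s$ fresh points per query, indefinitely. The closest earlier result suggests that little more is possible. Dinur, Stemmer, Woodruff and Zhou [9] showed, under a cryptographic assumption, that an efficient mechanism needs about $\sqrt k$ bits to answer $k$ queries in a static setting.

We prove that the replacement strategy is optimal when $s\ll M^{1/3}$, with no computational assumption. We also prove that it is far from optimal when $s\gg M^{1/3}$. There, an initial sample of about $\sqrt{M/s}$ points suffices, and this too is tight. For example, at $k=M^{10}$, a polylogarithmic increase in memory lowers the data requirement from about $M^{29/3}$ to about $M^{1/3}$.

The exponent has a simple interpretation. A memory of $s$ points survives about $s^2$ queries. During each query the mechanism can also try out $s$ random domain elements as possible stand-ins for real data. It can thus inspect $s^3$ candidates before its memory is spent. Our lower bound shows that nothing much better is possible. Our upper bound turns this search into a mechanism, although the analyst controls the queries on which the candidates are judged.

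## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. For a function $q$ and a distribution $h$, let $q(h)=\mathbb E_{x\sim h}q(x)$. Entropy and KL divergence are in nats. The notation $\tilde O$ and $\tilde\Theta$ hides factors polynomial in $\log(kM)$, $1/\alpha$ and $1/\beta$. Throughout, $k,M\ge2$ and $s\ge1$ are integers.

### 2.1 Formulating Adaptive Data Analysis with Bounded Memory

**Data and queries.** Points $X_1,X_2,\dots$ are drawn i.i.d. from an unknown distribution $P$ on a known domain $\mathcal X$ of size $M$. A statistical query is a function $q:\mathcal X\to[0,1]$.

**Interaction.** A mechanism with *memory* $s$ has a state in $\{0,1\}^s$, initially fixed. In step $j\in[k]$ the analyst submits a query $Q_j$, which may depend on $P$ and on earlier responses. The mechanism reads $Q_j$ and its state, and ingests as many new points as it wishes. It then outputs a response $R_j$ and a new state. Queries and points not recorded in the state are lost. The mechanism *uses $n$ points* if it never ingests more than $n$ in total.

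Letting the mechanism decide when data arrives makes our lower bounds valid for every arrival schedule. These bounds also allow it to know $j$, to use unlimited time and space within a step, and to keep a private random tape for free. Our upper bounds need only fresh random bits, and evaluate a query only at points held in memory.

### 2.2 Generalization and Stability

**Definition 2.1.** A mechanism is *$(\alpha,\beta)$-distributionally accurate* if, for every $P$ and every analyst,
$$\Pr\Big(\max_{j\in[k]}|R_j-Q_j(P)|>\alpha\Big)\le\beta .$$
Let $n^\star(k,s,M)$ be the least number of points used by such a mechanism with memory $s$.

Our mechanism accesses its secrets through noisy comparisons. Given a scale $\sigma>0$, the procedure $\mathsf{Test}(v)$ *fires* with probability $1/(1+e^{-v/\sigma})$, using fresh randomness. Only tests that fire cost stability, as in the sparse vector and target-charging techniques [14].

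**Lemma 2.2.** *Let $Z_1,\dots,Z_m,Z'$ be i.i.d., and suppose $m\sigma\ge1$. A procedure with independent randomness accesses $Z_1,\dots,Z_m$ only through a bounded number of adaptively chosen calls*
$$\mathsf{Test}\Big(a\pm\frac1m\sum_i\phi(Z_i)\Big),\qquad a\in\mathbb R,\quad 0\le\phi\le1,$$
*and makes no further call once $T$ have fired. If it outputs a function $f$ with values in $[-1,1]$, then*
$$\mathbb E\Big[\frac1m\sum_i f(Z_i)-f(Z')\Big]\le\frac{2\sqrt T}{m\sigma}.$$

## 3 Data Requirements under Bounded Memory

This section presents the main theorem and the constructions behind it. The proofs are in Appendices A and B.

**Theorem 3.1 (Cube-root threshold).** *Fix $0<\alpha\le1/100$ and $0<\beta\le1/10$. There are a constant $c>0$ and a factor $\Gamma=\operatorname{polylog}(kM)$ such that*
$$
n^\star(k,s,M)=
\begin{cases}
\tilde\Theta\big(\sqrt k+k/s\big), & \Gamma\le s\le cM^{1/3},\\[3pt]
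\tilde\Theta\big(\min\{\sqrt k,\sqrt{M/s}\}\big), & \Gamma M^{1/3}\le s\le M.
\end{cases}
$$

### 3.1 Lower Bounds

Fix an integer $N\le M/2$. Choose $2N$ disjoint *rows* in $\mathcal X$, each of size $\lfloor M/2N\rfloor$. Draw a uniform *key* $\kappa_v$ from each row $v$, independently, and let $P$ be uniform on the keys.

Identify $\mathcal X$ with a subset of the field $\mathbb F$ of size $2^{\lceil\log_2M\rceil}$, and fix a balanced map $\chi:\mathbb F\to\{\pm1\}$. Put $t=s+N$. The *base law* is the uniform distribution on polynomials $f$ over $\mathbb F$ of degree less than $2N+2t$. Under it, the signs $\chi(f(x))$ are uniform and $(2N+2t)$-wise independent.

The analyst runs a fingerprinting attack with capped scores, following [6, 13]. The fingerprints are not encrypted. They are planted in a query slightly too long to remember.

> **Algorithm 1: one window of the attack.** Let $w=6400N^2$ and $H=1200N$. Draw a uniform set $A\subset[2N]$ of size $N$, and set $z_v=0$ for $v\in A$. For $j=1,\dots,w$:
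>
> 1. Let $A_j=\{v\in A:|z_v|<H\}$.
> 2. Draw $p_j$ uniformly from $[-1,1]$. Draw independent signs $y_{jv}$ of mean $p_j$ for $v\in A$.
> 3. Draw $f_j$ with density $\prod_{v\in A_j}\big(1+\tfrac12y_{jv}\,\chi(f(\kappa_v))\big)$ relative to the base law.
> 4. Submit $Q_j=(1+\chi\circ f_j)/2$, described by the coefficients of $f_j$.
> 5. Let $\rho_j=1$ if $R_j\ge1/2$, and $\rho_j=-1$ otherwise. Add $\rho_j(y_{jv}-p_j)$ to $z_v$ for each $v\in A_j$.

Call $v\in A$ *retired* if $|z_v|\ge H$ at the end. A key is likely to be retired only if the mechanism has noticed it. The mechanism can remember a key, sample it, or discover it from the queries. The next lemma bounds all three possibilities.

**Lemma 3.2.** *There is an absolute integer $C$ with the following property. Run Algorithm 1 against a mechanism with memory $s$, possibly after earlier queries that depend on the keys. Suppose its state at the start of the window takes at most $2^{s_0}$ values, and it ingests $\nu$ points in expectation during the window. If, for some $\lambda\ge1$,*
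$$N\ge C(1+\nu+s_0/\lambda)\qquad\text{and}\qquad M\ge Ce^\lambda N^2(s+N),\tag{1}$$
*then more than $N/2$ keys are retired with probability at most $1/20$.*

While many keys remain active, accurate responses force the total score to increase. The cap on the scores makes this impossible for a whole window.

**Lemma 3.3.** *Under the conditions of Lemma 3.2, with $C$ large enough, some query in the window satisfies $\Pr(|R_j-Q_j(P)|>1/100)>1/10$.*

Applying this to the first window, and then to every window, gives the following.

**Theorem 3.4.** *There is an absolute constant $c>0$ such that any $(1/100,1/10)$-distributionally accurate mechanism with memory $s$ that uses $n$ points satisfies*
$$n\ge c\min\{\sqrt k,\sqrt{M/s}\}.$$
*If $s^3\le cM$, then*
$$n\ge c\Big(\sqrt k+k\min\Big\{1,\frac{\ln(M/s^3)}{s}\Big\}\Big).$$
*Both bounds hold for queries with descriptions of $O(s\log M)$ bits.*

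The proof of the second bound shows that fresh data is needed in every window, however much was seen earlier. When $M\ge s^4$, the logarithm shows that memory is worth no more, up to a constant factor, than the whole records it could hold.

The description length is nearly the shortest possible. Private multiplicative weights is determined by its $\tilde O(1)$ update queries. If these fit in memory, then $\tilde O(1)$ points suffice.

### 3.2 Upper Bounds

Call $P$ *$N$-flat* if $P(x)\le1/N$ for all $x$. Heavier atoms can be learned from $\tilde O(N)$ points, so the flat case is the main one. We first build an online learner that competes with flat distributions in little memory.

> **Algorithm 2: pool learner.** Given $\eta\in(0,1)$ and positive integers $b,N$, set
> $$\theta=\frac\eta4,\quad r=\Big\lceil\frac{16}{\eta^2}\Big\rceil,\quad B=\Big\lceil\frac{8\ln(rb)}{\eta^2}\Big\rceil,\quad \Phi=\max\Big\{1,\frac M{bN}\Big\},\quad J=\Big\lceil\frac{8\Phi}\eta\Big\rceil,\quad T=BJ.$$
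> There are $r$ slots, each holding a batch of $b$ independent uniform elements of $\mathcal X$. The learner receives $T$ gain functions $\mathcal X\to[0,1]$, in $J$ blocks of $B$. In block $i$:
>
> 1. Run exponential weights afresh on the $rb$ stored elements.
> 2. Let $G_i$ be the average gain function of the block. Let $F_{a,i}$ be its maximum over the elements in slots $1,\dots,a$, with $F_{0,i}=0$. Credit the batch in slot $a$ with $F_{a,i}-F_{a-1,i}$.
> 3. Redraw each batch whose average credit per block, since it was drawn, is below $\theta$.

**Lemma 3.5.** *Let $\mu_u$ be the learner's distribution just before it receives the gain $g_u$. For every fixed sequence $g_1,\dots,g_T$ and every $N$-flat $P$,*
$$\mathbb E\sum_{u=1}^T\big(g_u(P)-g_u(\mu_u)\big)\le\eta T.$$

This guarantee is for gains fixed in advance. To handle adaptive gains, we average about $\sqrt T$ independent learners and protect their random bits with Lemma 2.2, an idea due to Hassidim et al. [12]. The protection wears out after $T$ tests fire, and the learners must then restart. Retraining them on the real data each time would exhaust that data. We instead retrain them on a second group of learners, which is retrained on a third, and so on.

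Set
$$L=\lceil\log_2k\rceil,\qquad \tau=\Big\lceil\frac{20L}{\alpha\beta}\Big\rceil^{-1},\qquad \eta=\frac{\beta\tau}{60L}.$$
Take $T$ from Algorithm 2, and set
$$\sigma=\frac{\tau}{\ln(2kT/(\tau\eta))},\qquad m=\Big\lceil\frac{2\sqrt T}{\sigma\eta}\Big\rceil .$$

Each level $\ell\in[L]$ consists of $m$ independent pool learners, and $h_\ell$ is the average of their current distributions. To *give* a function $g:\mathcal X\to[-1,1]$ to a level is to feed $(1+g)/2$ to each of its learners. After $T$ functions, the level's *epoch* ends and it restarts with fresh randomness. Level $L+1$ is the empirical distribution $h_{L+1}$ of $m$ real points. It ignores the functions given to it.

> **Algorithm 3: the cascade.** Initially $W=0$. On query $q$:
>
> 1. Go through the pairs $(\ell,\xi)\in[L]\times\{\pm1\}$, calling $\mathsf{Test}\big(\xi(q(h_{\ell+1})-q(h_\ell))-2\tau\big)$. As soon as one fires:
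>    - give $\xi q$ to level $\ell$ and $-\xi q/2$ to level $\ell+1$;
>    - add $2^\ell$ to $W$, and abort if $W\ge2^LT$;
>    - start step 1 again.
> 2. After a full pass in which nothing fires, call $\mathsf{Test}(a-q(h_1))$ for $a=0,\tau,\dots,1-\tau$ until one fires. Respond with that $a$, or with $1$ if none fires.
> 3. Give the zero function to level 1.

Updating both sides of a disagreement, with a smaller update on the upper side, comes from the hierarchy of Gribelyuk et al. [7]. Their levels are fixed blocks of real data. Ours are synthetic and can be renewed at no cost in data. The proof shows that the levels' regrets, weighted by $2^\ell$, pay for all of $W$ despite the restarts. At most $T$ tests involving the real data ever fire.

**Lemma 3.6.** *If $P$ is $N$-flat, then for every analyst, with probability at least $1-\beta$, Algorithm 3 does not abort and answers all $k$ queries within $\alpha$ of their values on $P$.*

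Taking $b\approx M/N^3$ gives $T=\tilde O(N^2)$ and $m=\tilde O(N)$. After removing the heavy atoms, we obtain the following.

**Theorem 3.7.** *For all $\alpha,\beta\in(0,1)$ and every integer $1\le N\le M^{1/3}$, there is an $(\alpha,\beta)$-distributionally accurate mechanism for $k$ queries with memory $\tilde O(M/N^2)$. It uses $\tilde O(N)$ points, all ingested before its first response.*

In particular, for fixed $\alpha$, $\beta$ and $\gamma>0$, a memory of $M^{1/3+\gamma}$ bits supports $\exp(M^{\Omega(\gamma)})$ adaptive queries with no growth in the data.

## 4 Application: Private Query Release

A mechanism is $(\epsilon,\delta)$-differentially private if, for every analyst, all datasets $x,x'$ differing in one record, and every set $E$ of transcripts, $\Pr_x(E)\le e^\epsilon\Pr_{x'}(E)+\delta$. Call it $(\alpha,\beta)$-*sample accurate* if, on every dataset and with probability at least $1-\beta$, all $k$ responses are within $\alpha$ of the empirical means. In this section memory includes the stored dataset, and $\tilde O$ also hides factors polynomial in $1/\epsilon$ and $\log(1/\delta)$.

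**Theorem 4.1.** *Let $\alpha,\beta,\epsilon,\delta\in(0,1)$ and let $1\le N\le M^{1/3}$ be an integer. For some $n=\tilde O(N)$, there is an $(\epsilon,\delta)$-differentially private, $(\alpha,\beta)$-sample accurate mechanism for $k$ adaptive queries on $n$ records, with memory $\tilde O(M/N^2)$.*

*Conversely, there is an absolute constant $c>0$ such that, if $\alpha,\beta,\epsilon,\delta\le c$ and $k\ge n^2/c$, every such mechanism on $n$ records has memory at least $cM/n^2$.*

Thus the nearly linear memory of private multiplicative weights is necessary for datasets of polylogarithmic size. Beyond that, memory falls quadratically with the size of the dataset until the two meet at $M^{1/3}$.

## 5 Related Work

Most work on adaptive data analysis bounds the number of samples and leaves memory unrestricted [1–4, 7, 20]. The unconditional $\sqrt k$ lower bound of [6] needs a domain exponentially large in $k$. On smaller domains, [5, 6] use cryptography. Theorem 3.4 gives the $\sqrt k$ bound unconditionally once $M\ge ks$.

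Dinur et al. [9] identified memory as a bottleneck in the static setting. Applying their argument window by window would suggest a $k/s$ tradeoff for efficient mechanisms on large domains. Kaplan et al. [17] used the bounded storage model to derive adaptive streaming lower bounds from adaptive data analysis. To our knowledge, neither the tight dependence on $M$ nor the collapse of the tradeoff at $M^{1/3}$ was known. Our information argument is related to Shamir's hide-and-seek problem [15] and uses a limited-independence form of the level-one Fourier inequality.

Prediction with $M$ experts in sublinear memory is studied in [10, 11, 16]. Algorithm 2 follows the sampling and eviction approach of [10, 11], with a greedy ordering of slots in the spirit of [18]. Peng and Rubinstein [11] show that about $\sqrt M$ memory is necessary and sufficient for sublinear regret against an adaptive adversary. We get below $\sqrt M$ because a small sample removes the heavy atoms, leaving only flat comparators.

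## 6 Conclusion

Whether a long adaptive analysis needs growing data is decided by comparing the mechanism's memory with the cube root of the domain size. Our bounds match up to polylogarithmic factors on both sides of this threshold.

We have not optimized the dependence on $\alpha$ and $\beta$, which is polynomial in Theorem 3.7. We also leave open the behavior within the polylogarithmic window around $M^{1/3}$.

## A Proofs for Section 3.1

**Lemma A.1.** *Let $(S_x)_{x\in V}$ be $2t$-wise independent uniform signs, and let $Y$ be a random variable taking at most $2^t$ values. Then $\sum_{x\in V}\mathbb E\big[\mathbb E(S_x\mid Y)^2\big]\le4t$.*

*Proof.* For a unit vector $u$, the $2t$-th moment of $\langle u,S\rangle$ equals that for independent signs, so it is at most $(2t)^t$. Let $a(y)=\mathbb E(S\mid Y=y)$ and $\pi_y=\Pr(Y=y)>0$. Taking $u$ parallel to $a(y)$, Jensen's inequality gives $\pi_y\|a(y)\|^{2t}\le(2t)^t$. Hence
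$$\sum_y\pi_y\|a(y)\|^2\le2t\sum_y\pi_y^{1-1/t}\le2t\,(2^t)^{1/t}=4t,$$
by Hölder's inequality. ∎

### Proof of Lemma 3.2

Mark a uniform $v\in A$. By Markov's inequality, it suffices to show that $v$ is retired with probability at most $1/40$.

**Fresh points.** Let $m_0=\lfloor N/100\rfloor$, and let $I$ list the rows of the next $m_0$ points in the stream at the start of the window. These rows are i.i.d. uniform. They are independent of the keys, of the past, and of $(A,v)$.

Modify the window by replacing every point ingested after the first $m_0$ with a fixed dummy point. This changes the run with probability at most $\nu/(m_0+1)\le100\nu/N$. Also, $\Pr(v\in I)\le m_0/2N\le1/200$.

We now work with the modified run. Condition on the event $v\notin I$, on the mechanism's random tape, on $A'=A\setminus\{v\}$, on $I$, and on the keys in the rows $A'\cup I$. Let $U=[2N]\setminus(A'\cup I)$, and let $V$ be the union of the rows in $U$. Then $|U|\ge N/2$ and $|V|\ge M/8$.

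**Remembered keys.** Let $\Sigma$ be the state at the start of the window. Under our conditioning, the keys $(\kappa_u)_{u\in U}$ are independent and uniform in their rows. The row $v$ is uniform in $U$ and independent of these keys and $\Sigma$. So $\kappa_v$ is uniform in $V$, and its mutual information with $\Sigma$ satisfies
$$\mathrm I(\kappa_v;\Sigma)=\frac1{|U|}\sum_{u\in U}\mathrm I(\kappa_u;\Sigma)\le\frac{s_0\ln2}{|U|}\le\frac{2s_0}N .$$

Let $\pi$ be the conditional law of $\kappa_v$ given $\Sigma$. Call $x\in V$ *heavy* if $\pi(x)>e^{\lambda+1}/|V|$. The function $\psi(a)=\ln a-1+1/a$ is nonnegative, and exceeds $\lambda$ for $a>e^{\lambda+1}$. Moreover,
$$\mathbb E_{x\sim\pi}\,\psi(|V|\pi(x))\le\mathrm{KL}(\pi\,\|\,\mathrm{Unif}(V)).$$
Averaging over $\Sigma$ shows that $\kappa_v$ is heavy with probability at most $2s_0/(N\lambda)$.

**Discovered keys.** Condition also on $\Sigma$. Let $Y_j$ consist of the state after step $j$, the sign $\rho_j$, and the number of points ingested so far in the window, capped at $m_0$. It takes at most $2^{s+1}(m_0+1)\le2^t$ values.

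The *record* of the window is the sequence of $p_j$, the signs $(y_{ju})_{u\in A'}$, the marked sign $y_{jv}$, and $Y_j$, over $j\in[w]$. It does not name the marked row. It determines all scores and active sets. Given the earlier record, $Y_j$ is a deterministic function of $f_j$.

Let $\mathcal L_x$ be the law of the record given $\kappa_v=x$. Let $\mathcal L_\varnothing$ be its law when the marked factor is omitted from the density in step 3, while the marked score is still updated. The law $\mathcal L_\varnothing$ does not depend on $x$.

Fix the record up to, but excluding, $Y_j$. Under the experiment defining $\mathcal L_\varnothing$, the signs $S_x=\chi(f_j(x))$ for $x\in V$ are uniform and $2t$-wise independent. This is because the density involves fewer than $N$ points, all outside $V$. Put $a_x(Y_j)=\mathbb E_\varnothing(S_x\mid Y_j)$, which has mean zero.

If the marked key is inactive, the conditional laws of $Y_j$ under $\mathcal L_x$ and $\mathcal L_\varnothing$ agree. Otherwise their likelihood ratio is $1+\frac12y_{jv}a_x(Y_j)$. Since $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, this step contributes at most $\frac14\mathbb E_\varnothing a_x(Y_j)^2$ to $\mathrm{KL}(\mathcal L_\varnothing\|\mathcal L_x)$. The chain rule averages over records drawn from $\mathcal L_\varnothing$, which is the same law for every $x$. Lemma A.1 therefore gives
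$$\sum_{x\in V}\mathrm{KL}(\mathcal L_\varnothing\,\|\,\mathcal L_x)\le wt .$$
By the Pinsker and Cauchy–Schwarz inequalities,
$$\sum_{x\text{ not heavy}}\pi(x)\,\mathrm{TV}(\mathcal L_\varnothing,\mathcal L_x)\le\sqrt{\frac{4e^{\lambda+1}wt}{M}} .$$

**Unnoticed keys.** Under $\mathcal L_\varnothing$, the signs $\rho_j$ and $y_{jv}$ are independent given $p_j$ and the past. The marked score is therefore a martingale whose increments have variance at most $1$. By Chebyshev's inequality, it ends outside $(-H,H)$ with probability at most $w/H^2=1/225$.

Altogether,
$$\Pr(v\text{ is retired})\le\frac{100\nu}N+\frac1{200}+\frac{2s_0}{N\lambda}+\sqrt{\frac{4e^{\lambda+1}wt}M}+\frac1{225}.$$
By (1), this is at most $1/40$ for a large absolute constant $C$. ∎

### Proof of Lemma 3.3

Suppose every query has error above $1/100$ with probability at most $1/10$.

Condition on the keys and on the history before step $j$. The sign $\rho_j$ depends on $p_j$ only through $(y_{jv})_{v\in A_j}$. Hence $G(p)=\mathbb E(\rho_j\mid p_j=p)$ is a polynomial. Differentiating the product law of the signs gives
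$$(1-p^2)G'(p)=\mathbb E\Big[\rho_j\sum_{v\in A_j}(y_{jv}-p)\,\Big|\,p_j=p\Big].$$
Integrate by parts over $[-1,1]$ and remove the conditioning. The expected increase of $\sum_vz_v$ in step $j$ is then $2\,\mathbb E[p_j\rho_j]$.

Given also $p_j$, the quantity $2Q_j(P)-1$ is an average of $2N$ independent signs, with mean $p_j|A_j|/4N$. Consider three bad events:

- This average is more than $0.01$ from its mean. By Hoeffding's inequality and $N\ge C$, this has probability at most $0.01$.
- $|A_j|<N/2$. By Lemma 3.2, this has probability at most $0.05$.
- $|R_j-Q_j(P)|>0.01$. By assumption, this has probability at most $0.1$.

If none occurs and $|p_j|\ge1/4$, then $\rho_j=\operatorname{sign}(p_j)$, because $1/32>0.01+0.02$. Since $\mathbb E|p_j|=1/2$ and $\mathbb E\big[|p_j|\mathbf 1_{|p_j|<1/4}\big]=1/32$,
$$\mathbb E[p_j\rho_j]\ge\frac12-\frac2{32}-2(0.16)>\frac1{10}.$$
The expected total score is therefore at least $w/5=1280N^2$. But each score is at most $H+2$, so the total is at most $1200N^2+2N$. This is a contradiction. ∎

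### Proof of Theorem 3.4

Accuracy holds for each choice of keys, and hence on average over them. By Lemma 3.3, no window that fits within $k$ queries can satisfy (1). Also $n\ge1$, since without data the mechanism cannot distinguish two point masses.

**The first window.** Let $d=\min\{\sqrt k,s,\sqrt{M/s}\}$. Take $N=2Cn$, $s_0=0$ and $\lambda=1$. The first condition in (1) holds because $\nu\le n$. If $n<c_1d$ for a small absolute constant $c_1$, then $w\le k$, $N\le s$, and the second condition holds too. Therefore
$$n\ge c_1d.\tag{2}$$

**Every window.** Suppose $s^3\le c_2M$, where $c_2=(80C^4)^{-2}$. Take
$$\lambda=\min\{s,\tfrac12\ln(M/s^3)\}\ge1,\qquad N=\lceil3Cs/\lambda\rceil\le4Cs/\lambda .$$
Then $Ce^\lambda N^2(s+N)\le80C^4\sqrt{Ms^3}\le M$, so the second condition in (1) holds.

Run $\lfloor k/w\rfloor$ consecutive windows with the same keys and fresh analyst randomness. With $s_0=s$, any window with $\nu\le s/\lambda$ would satisfy (1). So every window ingests more than $s/\lambda$ points in expectation. If $k\ge w$, this gives
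$$n\ge\frac k{2w}\cdot\frac s\lambda=\Omega(k\lambda/s).$$
If $k<w$, then $\sqrt k=O(s/\lambda)$. Hence $k\lambda/s=O(\sqrt k)=O(d)$, and (2) gives the same bound.

We also have $n=\Omega(\sqrt k)$. If $\sqrt k\le s$, then $d=\sqrt k$. Otherwise $k\lambda/s\ge\sqrt k$. This proves both claims when $s^3\le c_2M$.

If $s^3>c_2M$, then $s=\Omega(\sqrt{M/s})$, and the first claim follows from (2).

Both attacks have $N=O(s)$, so each query is described by $O(s)$ field elements. ∎

## B Proofs for Sections 2.2 and 3.2

### Proof of Lemma 2.2

Let $\zeta=1/(m\sigma)\le1$. Replacing one $Z_i$ changes the log-odds of a test by at most $\zeta$. The KL divergence between two Bernoulli laws is the remainder in the first-order Taylor expansion of $x\mapsto\ln(1+e^x)$ between their log-odds. If the first law fires with probability $p$, the second derivative on that interval is at most $e^\zeta p$. The divergence is therefore at most $2\zeta^2p$.

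The expected sum of the conditional firing probabilities equals the expected number of tests that fire, which is at most $T$. By the chain rule, the divergence between the two full runs is at most $2\zeta^2T$. By Pinsker's inequality, their total variation distance is at most $\zeta\sqrt T$.

Let $f^{(i)}$ be the output when $Z_i$ is replaced by $Z'$. Then $\mathbb Ef(Z_i)\le\mathbb Ef^{(i)}(Z_i)+2\zeta\sqrt T$. By symmetry, $\mathbb Ef^{(i)}(Z_i)=\mathbb Ef(Z')$. Averaging over $i$ completes the proof. ∎

### Proof of Lemma 3.5

With a suitable fixed learning rate, exponential weights on $rb$ experts has regret at most $\sqrt{(B/2)\ln(rb)}$ over $B$ rounds [19, Theorem 2.2]. This is at most $\eta B/4$. It thus suffices to prove
$$D:=\mathbb E\sum_{i=1}^J\big(G_i(P)-F_{r,i}\big)\le\tfrac34\eta J.$$

Fix a slot $a$. Condition on the randomness of the earlier slots, whose evolution does not depend on slot $a$. Put $e_i(x)=\max\{G_i(x)-F_{a-1,i},0\}\in[0,1]$. The credit of slot $a$ in block $i$ is the maximum of $e_i$ over its batch.

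Call $x$ *durable at $i$* if the average of $e_i(x),\dots,e_{i'}(x)$ is at least $\theta$ for every $i'\in\{i,\dots,J\}$. Let $K_i$ be the set of such $x$.

For a fixed $x$, scan the blocks from left to right. At a durable index, advance by one. At any other index, skip an interval starting there whose average is below $\theta$. The skipped intervals contribute at most $\theta J$ to $\sum_ie_i(x)$, and each remaining index contributes at most $1$. So $x$ is durable at no fewer than $\sum_ie_i(x)-\theta J$ indices. Averaging over $x\sim P$ gives
$$\sum_iP(K_i)\ge\sum_ie_i(P)-\theta J.\tag{3}$$

Call block $i$ *fresh* if slot $a$ starts it with a newly drawn batch. Flatness gives $|K_i|\ge NP(K_i)$. So, given the past, the batch of a fresh block meets $K_i$ with probability at least
$$1-e^{-b|K_i|/M}\ge\tfrac12\min\{1,b|K_i|/M\}\ge\frac{P(K_i)}{2\Phi}.$$
Such a batch is never redrawn, so this happens at most once. Hence $\mathbb E\sum_{i\text{ fresh}}P(K_i)\le2\Phi$. By (3) and $P(K_i)\le1$, the expected number of blocks that are not fresh is at least $\sum_ie_i(P)-\theta J-2\Phi$.

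A batch held for $u$ blocks earns at least $\theta(u-1)$, since it survived its first $u-1$ blocks and credits are nonnegative. The total credit of the slot is therefore at least $\theta$ times the number of blocks that are not fresh. Also $e_i(P)\ge G_i(P)-F_{r,i}$. Removing the conditioning, each slot has expected total credit at least $\theta(D-\theta J-2\Phi)$.

The credits of all slots sum to $\sum_iF_{r,i}\le J$. Thus
$$D\le\frac J{r\theta}+\theta J+2\Phi\le\tfrac34\eta J.\qquad∎$$

### Proof of Lemma 3.6

**Counting tests.** Let $u_\ell$ be the number of tests between levels $\ell$ and $\ell+1$ that fire. Let $u_0\le k\le2^L$ be the number of responses. The abort rule ensures that, on every run,
$$W=\sum_{\ell=1}^L2^\ell u_\ell\le2^{L+1}T,\qquad u_L\le T.\tag{4}$$
Since $2^L\le2k$, step 1 makes at most $W/2+k\le3kT$ passes in total. The total number of tests is at most $6kTL+k/\tau\le2kT/\tau$.

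Say that $\mathsf{Test}(v)$ *errs* if it fires with $v<-\tau$, or fails to fire with $v>\tau$. Each test errs with conditional probability at most $e^{-\tau/\sigma}$. Let $\mathcal E$ be the event that no test errs. Our choice of $\sigma$ gives $\Pr(\mathcal E^c)\le\eta$.

**Regret of a level.** Let $\mathrm{Reg}_\ell$ be the sum of $g(P)-g(h_\ell)$ over all functions $g$ given to level $\ell$, with $h_\ell$ taken just before $g$ is given.

Fix $\ell\le L$ and an epoch number. Let $Z_1,\dots,Z_m$ be the random tapes of the learners in that epoch. Regard everything else, including the analyst, the real data and all other epochs and levels, as the procedure in Lemma 2.2.

Given the functions delivered so far, $q(h_\ell)$ is an average of one $[0,1]$-valued function over these tapes. The procedure accesses the tapes only through tests of the permitted form. Every such test that fires is followed by giving a function to level $\ell$, so at most $T$ of them fire.

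Let $g_1,\dots,g_T$ be the functions given during the epoch, padded with zeros if it is unfinished or never begins. Let $\mu_u^z$ be the distribution that a learner with tape $z$ holds before the $u$-th of them. The procedure can output
$$f(z)=\frac1{2T}\sum_{u=1}^T\big(g_u(P)-g_u(\mu^z_u)\big)\in[-1,1].$$
The sequence $(g_u)$ is independent of a fresh tape $Z'$, so Lemma 3.5 gives $\mathbb Ef(Z')\le\eta$. Our choice of $m$ gives $2\sqrt T/(m\sigma)\le\eta$. By Lemma 2.2, the epoch contributes at most $4\eta T$ to $\mathbb E\,\mathrm{Reg}_\ell$.

By (4), level $\ell$ receives $u_{\ell-1}+u_\ell\le6\cdot2^{L-\ell}T$ functions. They all fall in its first $6\cdot2^{L-\ell}$ epochs. Hence $2^\ell\,\mathbb E\,\mathrm{Reg}_\ell\le24\eta\,2^LT$.

For level $L+1$, apply Lemma 2.2 to the real points, which is valid because $u_L\le T$. Take $f=-\frac1T\sum g$, summed over the functions given to that level. This gives $\mathbb E\,\mathrm{Reg}_{L+1}\le\eta T$. Therefore
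$$\mathbb E\sum_{\ell=1}^{L+1}2^\ell\,\mathrm{Reg}_\ell\le26L\eta\,2^LT.\tag{5}$$

**Probability of aborting.** When the test for $(\ell,\xi)$ fires, the weighted sum in (5) increases by
$$2^\ell\xi\big(q(P)-q(h_\ell)\big)-2^{\ell+1}\frac\xi2\big(q(P)-q(h_{\ell+1})\big)=2^\ell\xi\big(q(h_{\ell+1})-q(h_\ell)\big).$$
The unknown value $q(P)$ cancels. The increase is at least $2^\ell\tau$ on $\mathcal E$, and at least $-2^\ell$ always. Step 3 contributes nothing. By (4), the weighted sum is at least $\tau W-2^{L+2}T\,\mathbf 1_{\mathcal E^c}$.

Combining this with (5) gives $\tau\,\mathbb EW\le30L\eta\,2^LT$. Markov's inequality then gives
$$\Pr(\text{abort})\le30L\eta/\tau=\beta/2.$$

**Accuracy.** On $\mathcal E$, a pass in which nothing fires certifies that $|q(h_{\ell+1})-q(h_\ell)|\le3\tau$ for all $\ell$. Step 2 responds within $2\tau$ of $q(h_1)$. So every response is within $(3L+2)\tau\le5L\tau$ of $q(h_{L+1})$.

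We finish with the monitor argument of [3]. Let $\mathrm{Err}$ be the largest value of $|R_j-Q_j(P)|$ among the answered queries. Let $f=\pm Q_j$ for a maximizing $j$, with the sign of $R_j-Q_j(P)$. Set both to zero if no query is answered. Applying Lemma 2.2 to the real points,
$$\mathbb E\,\mathrm{Err}\le\mathbb E\big[f(h_{L+1})-f(P)\big]+5L\tau+\Pr(\mathcal E^c)\le2\eta+5L\tau\le\alpha\beta/2.$$
Hence $\Pr(\mathrm{Err}>\alpha)\le\beta/2$. ∎

### Proof of Theorem 3.7

**Removing heavy atoms.** Let $\hat P$ be the empirical distribution of $O(N\alpha^{-2}\log(M/\beta))$ initial points. By Chernoff bounds and a union bound, with probability at least $1-\beta/2$,
$$|\hat P(x)-P(x)|\le\tfrac\alpha{12}\max\{P(x),1/N\}\quad\text{for all }x.$$
Condition on an initial sample with this property. Store the set $\mathcal H=\{x:\hat P(x)>1/(2N)\}$ and its counts. It has at most $2N$ elements and contains every $x$ with $P(x)>1/N$. Moreover, $\sum_{x\in\mathcal H}|\hat P(x)-P(x)|\le\alpha/4$.

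Add $N$ dummy elements to the domain. Replace each later point that falls in $\mathcal H$ by a uniform dummy element. The resulting points are i.i.d. from an $N$-flat distribution $P'$ on a domain of size at most $2M$.

Given a query $q$, let $q'$ be zero on $\mathcal H$ and on the dummy elements. Elsewhere let $q'$ be $q$ rounded down to a multiple of $1/\lceil4/\alpha\rceil$. Run Algorithm 3 on the queries $q'$, with parameters $(\alpha/2,\beta/2)$ and $b=\lceil M/N^3\rceil$. Add $\sum_{x\in\mathcal H}\hat P(x)q(x)$ to each response. By Lemma 3.6, all errors are at most $\alpha/4+\alpha/4+\alpha/2$, with overall probability at least $1-\beta$.

**Resources.** We have $\Phi\le2N^2$, so $T=\tilde O(N^2)$ and $m=\tilde O(N)$. The mechanism thus uses $\tilde O(N)$ points.

Each learner stores $rb$ elements and their cumulative gains in the current block. It also stores an age and a cumulative credit for each slot. Because of the rounding, these are exact counters of $\tilde O(1)$ bits, from which the exponential weights can be recomputed. The total memory is $\tilde O(Lmrb+m+N)=\tilde O(M/N^2)$, using $N^3\le M$. ∎

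### Proof of Theorem 3.1

The lower bounds follow from Theorem 3.4.

For the upper bounds we use the following result [3]. Adding suitable independent noise to empirical means is $(\alpha,\beta')$-distributionally accurate for $k'$ adaptive queries, given $\sqrt{k'}\,\alpha^{-2}\operatorname{polylog}(k'/(\alpha\beta'))$ points. This mechanism stores only its points.

Take $\beta'=\beta/k$ and $k'=\min\{k,\lfloor s/\Gamma\rfloor^2\}$, and replace the stored points every $k'$ queries. For a large enough $\Gamma=\tilde O(1)$, this fits in $s$ bits. It is accurate by a union bound, and it uses
$$\tilde O\big(\sqrt{k'}\,\lceil k/k'\rceil\big)=\tilde O(\sqrt k+k/s)$$
points. This proves the first case.

Now suppose $\Gamma M^{1/3}\le s\le M$. If $k\le M/s$, then $k\le s^2$, so the same mechanism uses $\tilde O(\sqrt k)$ points.

Otherwise, let $\Gamma_0\ge1$ bound the hidden factors in Theorem 3.7, and choose $\Gamma\ge4\Gamma_0$. Take $N=\lceil\sqrt{\Gamma_0M/s}\,\rceil$, which is at most $\lceil M^{1/3}/2\rceil\le M^{1/3}$. Theorem 3.7 gives a mechanism with memory at most $\Gamma_0M/N^2\le s$ that uses $\tilde O(\sqrt{M/s})$ points. ∎

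## C Proof for Section 4

### Proof of Theorem 4.1

**Construction.** Add Laplace noise of scale $4/\epsilon$ to the count of each domain element, and round to integers. This is $\epsilon/2$-differentially private. With probability at least $1-\beta/2$, every count is correct to within $\Delta=1+(4/\epsilon)\ln(2M/\beta)$.

Store the set $\mathcal H$ of elements whose noisy count is at least $(1+4/\alpha)\Delta$, together with those counts. Abort if $|\mathcal H|>n$. On the event above, every element of $\mathcal H$ has true count at least $4\Delta/\alpha$. So there is no abort, and the stored counts have total error at most $\alpha n/4$. Every other element has count at most $(2+4/\alpha)\Delta$, which is at most $n/N$ for a large enough $n=\tilde O(N)$.

Let $P'$ be the empirical distribution with its mass on $\mathcal H$ spread uniformly over $N$ dummy elements. It is $N$-flat. Proceed as in Theorem 3.7, with the noisy frequencies in place of $\hat P$ and with $h_{L+1}=P'$.

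The proof of Lemma 3.6 applies with comparator $P'$. Its two applications of Lemma 2.2 to the real points are no longer needed, because the quantities they bound are now zero. This gives the claimed accuracy and memory.

**Privacy.** Condition on the noisy counts. The dataset now enters only through tests between levels $L$ and $L+1$, and at most $T$ of these fire. Replacing a record changes the log-odds of each by some $u$ with $|u|\le\zeta:=1/(n\sigma)$.

Put $\gamma=2(1+\ln(1/\delta))/\epsilon$ and take $n\ge5\gamma\sqrt T/\sigma$, which is still $\tilde O(N)$. Let $a=5\gamma^2\zeta^2$. Then $a\le\gamma\zeta\le1/5$ and $aT\le1$.

Let $F$ indicate that a given test fires, and let $p$ be its conditional probability on the first dataset. The privacy loss of this test is $\Lambda=-uF+\ln\mathbb Ee^{uF}$. For $|y|\le1$ we have $\ln\mathbb Ee^{yF}\le p(y+y^2)$. Applying this with $y=u$ and with $y=-\gamma u-a$ gives
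$$\ln\mathbb Ee^{\gamma\Lambda-aF}\le p\big(-a+(\gamma u+a)^2+\gamma u^2\big)\le0.$$
Iterating over the tests, the total privacy loss $\Lambda_{\rm tot}$ satisfies $\mathbb Ee^{\gamma\Lambda_{\rm tot}}\le e^{aT}\le e$. Hence $\Pr(\Lambda_{\rm tot}>\epsilon/2)\le\delta$, and the tests are $(\epsilon/2,\delta)$-differentially private. Composing with the noisy counts gives $(\epsilon,\delta)$-differential privacy.

**Converse.** The transfer theorem of [4] states that an $(\epsilon,\delta)$-differentially private, $(\alpha,\beta)$-sample accurate mechanism is
$$\big(\alpha+e^\epsilon-1+d_1+2d_2,\ \beta/d_1+\delta/d_2\big)\text{-distributionally accurate}$$
for all $d_1,d_2>0$. Take $d_1=d_2=10^{-3}$. For small enough $c$, the mechanism is then $(1/100,1/10)$-distributionally accurate.

Theorem 3.4 gives $n=\Omega(\min\{\sqrt k,\sqrt{M/s}\})$. If $k\ge n^2/c$ and $c$ is small enough, the minimum cannot be $\sqrt k$. Therefore $s=\Omega(M/n^2)$. ∎
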